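\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\act}{\mathrm{act}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Diag}{Diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{When four is enough -- What unconstrained sparse Bayesian factor analysis learns under the 3579 counting rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Bayesian factor analysis is often run without identification constraints, in the hope that a spike-and-slab prior will single out the true model. We study when this hope is justified in the Gaussian basic factor model with a fixed number of measurements. We assume that the true sparsity pattern obeys the 3579 counting rule, and consistency is understood for almost all parameter values. The unconstrained posterior is consistent for the number of factors, counted as columns with at least two non-zero loadings, if and only if every true factor has at least four non-zero loadings. No bound on the degree of overfitting is needed, so Indian buffet priors are covered. Given four loadings per factor and a counting rule for nested columns, the posterior is consistent for the loadings, up to signed permutations, exactly when they would be identified if the pattern were known. For patterns that are generalized lower triangular (GLT) in some unknown ordering of the measurements, the loadings are learned if and only if every column has at least four non-zero elements and no two columns differ in exactly one row. Imposing GLT in a fixed ordering can destroy consistency. On an open set of parameters of a sparse three-factor model, the GLT posterior, screened for variance identification, concentrates on four factors.
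\end{abstract}

\centerline{JEL classification: C11, C38, C52}

\section{Introduction}

Thurstone's principle of simple structure holds that the zeros of a loading matrix reveal the factors behind a covariance matrix \citep{thu}. Sparse Bayesian factor analysis turns this principle into a prior. One writes the covariance matrix of $m$ measurements as $\Omega=\beta\beta^\top+\Sigma$ with diagonal $\Sigma$, gives $\beta$ more columns than are thought necessary, and lets each loading be zero with positive probability; see, e.g., \citet{wes}, \citet{kno} and \citet{kau}. The number of factors, the position of the zeros and the loadings are then read off the posterior.

Such a model is not identified in the classical sense. Variance can be moved between $\Sigma$ and superfluous columns \citep{rei}, and every solution can be rotated. \citet{fhl23}, henceforth FHL, resolve both problems by constraints. They impose a generalized lower triangular (GLT) structure, and they discard posterior draws that violate the 3579 counting rule of \citet{sat}. Their treatment of overfitting rests on \citet{tum} and requires a condition that becomes stronger with each superfluous column. Their simulation study compares the GLT sampler with an unconstrained sampler, with and without screening by the counting rule. The unconstrained sampler does rather well, although their theory does not cover it. This raises the question of what the posterior learns when no constraint is imposed.

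Existing results address neighbouring questions. \citet{hos} extend the counting rule to arbitrary patterns, and \citet{stu} give sufficient conditions for identification when the pattern is known. \citet{ng} show that a square, noiseless mixing matrix which can be permuted to triangular form is generically the unique sparsest factorization among matrices of that form, if its columns differ pairwise in at least two positions. \citet{ohn22} and \citet{ohn23} obtain posterior consistency for the factor dimension in high-dimensional regimes, under signal conditions and specially designed priors. We know of no earlier necessary and sufficient condition for an ordinary spike-and-slab posterior to find the number of factors.

In this work we give such a condition for all true patterns that obey the 3579 rule, with $m$ fixed and for almost all parameter values. The number of factors is learned if and only if no factor has exactly three non-zero loadings, however many superfluous columns the prior allows. With four loadings per factor and a further counting rule, which concerns only nested columns, ignorance of the pattern is no obstacle to consistency: the exploratory posterior finds the loadings whenever a confirmatory analysis would identify them. This leads to a complete combinatorial answer for patterns that are GLT in an unknown ordering. Finally, we show that the GLT constraint, which is harmless for a fixed number of dense factors, can make a sparse posterior converge to the wrong number of factors.

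Several of our tools are borrowed. The passage from algebra to posterior consistency follows \citet{doo}, in the way it is used for mixtures by \citet{mil}. Comparing decompositions through tangent spaces and contact loci is standard in tensor identifiability \citep{chi}. Lemma~\ref{lem:plane} is in the spirit of the classical theory of quadrics through self-associated points \citep{eis}. The parity argument in Lemma~\ref{lem:rot} is adapted from the proof of \citet{gor} for global rigidity.

Section~\ref{sec:role} describes the limit of the posterior and gives two examples of failure. Section~\ref{sec:number} treats the number of factors and Section~\ref{sec:rot} the loadings. Section~\ref{sec:glt} contains the counterexample for GLT priors, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\section{The role of the prior in sparse factor analysis}\label{sec:role}

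Let $y_1,\ldots,y_T$ be independent draws from $\mathcal N_m(0,\Omega_0)$, where
\begin{equation}\label{eq:model}
\Omega_0=\Lambda\Lambda^\top+\Sigma_0 .
\end{equation}
Here $\Lambda$ is an $m\times r$ matrix with columns $\lambda_1,\ldots,\lambda_r$, and $\Sigma_0=\Diag(\sigma_1^2,\ldots,\sigma_m^2)$ is positive definite. The binary \emph{sparsity matrix} $\delta$ marks the non-zero elements of $\Lambda$, and $|\delta|$ is their number. We write $S_j$ for the support of $\lambda_j$ and $S_J=\bigcup_{j\in J}S_j$. The \emph{pivot} of column $j$ is the first row in $S_j$. A matrix has an (unordered) GLT structure if its pivots are distinct.

A matrix is \emph{generic} if its non-zero elements are algebraically independent over $\Q$. Almost every matrix with a given sparsity matrix is generic.

\paragraph*{The counting rule.}
The following condition on the true model is assumed throughout.

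\begin{defn}[3579 rule]
$\delta$ obeys the 3579 rule if $|S_J|\ge 2|J|+1$ for every non-empty set $J$ of columns.
\end{defn}

For generic $\Lambda$, this rule implies the row deletion property of \citet{and}; see FHL for GLT structures and \citet[Theorem~4]{hos} in general. That is, for each row $i$ there are disjoint sets $I,I'$ of $r$ rows, neither containing $i$, on each of which $\Lambda$ is non-singular. A symmetric matrix $M$ of rank at most $r$ with non-singular block $M_{II'}$ satisfies
\begin{equation}\label{eq:AR}
M_{ii}=M_{iI'}\,M_{II'}^{-1}\,M_{Ii}.
\end{equation}
Hence $\Omega_0$ determines $\Lambda\Lambda^\top$ and $\Sigma_0$ among decompositions with at most $r$ factors.

\paragraph*{Spike-and-slab priors.}
For a binary matrix $\delta'$ with $m$ rows and any number of columns, let $\Theta_{\delta'}$ be the set of pairs $\theta=(\beta,\Sigma)$ in which $\beta$ has sparsity matrix $\delta'$ and $\Sigma$ is diagonal and positive definite. This is an open subset of a Euclidean space. Let $\Theta$ be the disjoint union of these sets, and put $\Omega(\theta)=\beta\beta^\top+\Sigma$ and $\theta_0=(\Lambda,\Sigma_0)$.

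A column with a single non-zero loading only adds idiosyncratic variance. As in FHL, we call a column \emph{active} if it has at least two non-zero loadings. The active columns form the matrix $\beta_\act$, their number $r(\theta)$ is the number of factors, and $\Sigma_\act=\Omega(\theta)-\beta_\act\beta_\act^\top$ contains the idiosyncratic variances.

\begin{defn}[Priors]
A \emph{spike-and-slab prior} is a probability measure $\Pi$ on $\Theta$ whose restriction to each $\Theta_{\delta'}$ is either zero or has a strictly positive Lebesgue density. In the second case $\Pi$ \emph{charges} $\delta'$; zero columns and the order of the columns are disregarded here. The prior is \emph{unconstrained} if it charges all sparsity matrices with at most $k$ columns, for some $k$ with $r<k\le\infty$. Its \emph{screened} version is obtained by conditioning on the event that $\beta_\act$ obeys the 3579 rule.
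\end{defn}

With Gaussian slabs, the beta--Bernoulli priors that FHL use for their unconstrained model are of this type, and so is the Indian buffet prior. Screening the prior is the same as discarding the posterior draws that violate the rule.

\begin{defn}[Learning]
A continuous function $g$ on $\Theta$ is \emph{learned} at $\theta_0$ if, almost surely under \eqref{eq:model}, the posterior distribution of $g(\theta)$ converges weakly to the point mass at $g(\theta_0)$ as $T\to\infty$.
\end{defn}

We say that $r$, $\Sigma_0$, $\Lambda$ or $\delta$ is learned if this holds for $r(\theta)$, $\Sigma_\act$, $\beta_\act$ or the sparsity matrix of $\beta_\act$, respectively. The last two are taken up to signed permutations of the columns. Learning $\Lambda$ includes learning its number of columns.

\paragraph*{The limit of the posterior.}
An overfitting model reproduces $\Omega_0$ in many ways. For instance, any square root of $\Omega_0-\varepsilon I_m$ gives a solution with $m$ columns when $\varepsilon>0$ is small. Only the generic solutions matter for the posterior.

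\begin{defn}[Rival]
A \emph{rival} of $\theta_0$ is a pair $\theta=(\beta,\Sigma)$ such that $\Omega(\theta)=\Omega_0$, the matrix $\beta$ is generic, and $\theta$ lies in a set $\Theta_{\delta'}$ of positive prior mass.
\end{defn}

\begin{prop}\label{prop:doob}
Let $\Pi$ be a spike-and-slab prior that charges $\delta$. For almost every $\theta_0\in\Theta_\delta$, the posterior almost surely converges weakly to a distribution that is concentrated on the rivals of $\theta_0$ and gives positive mass to every neighbourhood of every rival. At such $\theta_0$, a continuous function is learned if and only if it is constant on the rivals.
\end{prop}

It remains to find the rivals. The next two examples show that they may differ from the truth even when the 3579 rule holds.

\paragraph*{A factor with three loadings.}
Suppose that a column of $\Lambda$ has exactly three non-zero loadings $x_1,x_2,x_3$. On these three rows, make the replacement
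\begin{equation}\label{eq:triple}
\begin{pmatrix}x_1\\x_2\\x_3\end{pmatrix}
\longrightarrow
\begin{pmatrix}\rho x_1&u_1\\ \rho x_2&u_2\\ x_3/\rho&0\end{pmatrix},
\qquad \rho^2=1-\frac{u_1u_2}{x_1x_2}.
\end{equation}
All covariances are unchanged, and for small $u_1,u_2$ the change on the diagonal is absorbed by $\Sigma$. The new column is active, so it is not removed with the columns that have a single loading.

\paragraph*{Two columns that differ in one row.}
Suppose that $S_j=S_h\cup\{i\}$ with $i\notin S_h$. For a small angle $\alpha\neq0$, the rotation
\begin{equation}\label{eq:givens}
(\lambda_j,\lambda_h)\longrightarrow(\lambda_j\cos\alpha+\lambda_h\sin\alpha,\;-\lambda_j\sin\alpha+\lambda_h\cos\alpha)
\end{equation}
creates one additional non-zero loading. In both examples the number of additional loadings equals the number of free parameters in the construction, and for this reason the new matrix can be generic.

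\section{Learning the number of factors}\label{sec:number}

Our main result says that \eqref{eq:triple} is the only obstacle to learning the number of factors.

\begin{thm}[Four loadings per factor]\label{thm:number}
Let $\delta$ obey the 3579 rule and let $\Pi$ be an unconstrained prior. For almost every $\theta_0\in\Theta_\delta$ the following holds.
\begin{itemize}
\item[(a)] If every column of $\delta$ has at least four non-zero elements, then $r$ and $\Sigma_0$ are learned. This is true for every spike-and-slab prior that charges $\delta$.
\item[(b)] If some column has exactly three non-zero elements, then $r$ is not learned. The posterior probability of $r+1$ factors converges almost surely to a positive limit.
\item[(c)] Under the screened version of $\Pi$, both $r$ and $\Sigma_0$ are learned in either case.
\end{itemize}
\end{thm}

Thus the counts $3,5,7,9,\ldots$ become $4,5,7,9,\ldots$, and only the first one changes. By comparison, the extended row deletion property used by \citet{tum} and FHL to control $s$ superfluous columns requires $|S_J|\ge2|J|+1+s$ for all non-empty $J$. In the dedicated design of FHL, five factors have six loadings each and $k=14$ columns are fitted. That condition then holds only for $s\le3$, while up to nine columns are superfluous. Theorem~\ref{thm:number}(a) covers the sparsity matrices of all three of their designs, for any $k$.

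The theorem also delimits the role of screening. Under the 3579 rule, it is needed for consistent estimation of $r$ exactly when a factor with three loadings is present. In finite samples it may of course help in other cases too.

\section{Solving rotational invariance through sparsity}\label{sec:rot}

\subsection{Confirmatory and exploratory identification}

The natural benchmark for learning $\Lambda$ is an investigator who is told $r$ and $\delta$.

\begin{defn}[Rotation identified]
$\delta$ is \emph{rotation identified} if the following holds for every generic $\Lambda$ with sparsity matrix $\delta$. Any $m\times r$ matrix $\beta$ that vanishes wherever $\delta$ does and satisfies $\beta\beta^\top=\Lambda\Lambda^\top$ equals $\Lambda$ up to the signs of its columns.
\end{defn}

An exploratory analysis must also exclude all other sparsity matrices, and \eqref{eq:givens} shows that this can fail when one column is nested in another. We use a second counting rule to control nesting.

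\begin{defn}[Nesting rule]
$\delta$ obeys the \emph{nesting rule} if $|S_J\setminus S_h|\ge|J|+1$ for every column $h$ and every non-empty set $J$ of other columns such that $S_h\subseteq S_j$ for all $j\in J$.
\end{defn}

The rule holds automatically if no support is contained in another. Its case $|J|=1$ says that any two columns of $\delta$ differ in at least two rows.

\begin{thm}[Learning the loadings]\label{thm:load}
Let $\delta$ obey the 3579 rule. Assume either that the prior is unconstrained and every column of $\delta$ has at least four non-zero elements, or that the prior is the screened version of an unconstrained prior. For almost every $\theta_0\in\Theta_\delta$ the following holds.
\begin{itemize}
\item[(a)] If $\delta$ obeys the nesting rule, then $\Lambda$ is learned if and only if $\delta$ is rotation identified. In that case $\delta$ is learned as well.
\item[(b)] If two columns of $\delta$ differ in at most one row, then $\Lambda$ is not learned.
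\end{itemize}
\end{thm}

The same argument gives a statement that involves no prior.

\begin{cor}[Unique sparsest decomposition]\label{cor:sparse}
Let $\delta$ be rotation identified, obey the 3579 rule and the nesting rule, and have at least four non-zero elements per column. Let $\Lambda$ be generic. Suppose that $\Omega_0=\beta\beta^\top+\Sigma$, where $\Sigma$ is diagonal and $\beta$ has any number of columns and at most $|\delta|$ non-zero elements. Then the non-zero columns of $\beta$ are a signed permutation of $\Lambda$.
\end{cor}

\subsection{GLT structures in an unknown ordering}

Suppose that $\delta$ becomes a GLT structure after some reordering of its rows, which need not be known. This holds, for example, if each factor has a measurement that loads on no other factor. For this class the answer is complete and can be read off $\delta$.

\begin{cor}\label{cor:glt}
Let $\delta$ obey the 3579 rule and be a GLT structure in some ordering of the rows. Under an unconstrained prior, $\Lambda$ is learned at almost every $\theta_0\in\Theta_\delta$ if and only if
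\begin{itemize}
\item[(i)] every column of $\delta$ has at least four non-zero elements, and
\item[(ii)] no two columns of $\delta$ differ in exactly one row.
\end{itemize}
Under the screened prior, (ii) alone is necessary and sufficient.
\end{cor}

Condition (ii) is the structural variability assumption of \citet{ng}, who also observed that it is necessary for a unique sparsest factorization. In their theorem the mixing matrix is square, there is no noise, and competing matrices must be triangular up to permutations. Here $\Sigma_0$ is unknown, and competing matrices have any pattern and any number of columns.

\section{Sparse GLT priors in a fixed ordering}\label{sec:glt}

FHL prove that every loading matrix of full column rank can be rotated into a GLT structure. Priors supported on such structures are developed by \citet{fhl25} and \citet{can}. However, the rotation can destroy zeros, and an additional factor can restore some of them. Consider ten measurements with
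\begin{equation}\label{eq:ex}
\Lambda^\top=\left(\begin{array}{cccccccccc}
a&c&0&*&*&*&0&0&0&0\\
b&d&0&0&0&0&*&*&0&0\\
0&g&*&0&0&0&0&0&*&*
\end{array}\right),
\qquad 0<t<\sigma_1^2,\quad t=\frac{b(ad-bc)}{c},
\end{equation}
where letters and stars denote arbitrary non-zero loadings. The inequalities define an open subset of $\Theta_\delta$. It is non-empty, as $a=b=c=\sigma_1^2=1$ and $d=3/2$ show. The sparsity matrix satisfies all conditions of Corollary~\ref{cor:glt}, so an unconstrained prior learns $r=3$ and $\Lambda$ almost everywhere on this set.

Let $L_3$ and $L_4$ be the rotations into GLT of $\Lambda$ and of $(\Lambda,\sqrt t\,e_1)$, where $e_i$ denotes the $i$th unit vector. Both reproduce $\Omega_0$, the second with $\sigma_1^2$ reduced by $t$. Their patterns are
\begin{equation}\label{eq:pat}
L_3^\top=\left(\begin{smallmatrix}
*&*&0&*&*&*&*&*&0&0\\
0&*&*&*&*&*&*&*&*&*\\
0&0&*&*&*&*&*&*&*&*
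\end{smallmatrix}\right),\qquad
L_4^\top=\left(\begin{smallmatrix}
*&*&0&*&*&*&*&*&0&0\\
0&*&*&0&0&0&*&*&*&*\\
0&0&*&0&0&0&*&*&*&*\\
0&0&0&*&*&*&*&*&0&0
\end{smallmatrix}\right).
\end{equation}
The matrix $L_3$ has 24 non-zero loadings. The matrix $L_4$ has only 23, and it obeys the 3579 rule.

\begin{thm}[Inconsistency in a fixed ordering]\label{thm:glt}
Let $\Pi$ be a spike-and-slab prior on finitely many sparsity matrices, with bounded continuous densities. Assume that the non-zero columns of each of these matrices form a GLT structure and that $\Pi$ charges the sparsity matrix of $L_4$. Then, for every $\theta_0$ satisfying \eqref{eq:ex},
\[
\Pi\big(r(\theta)\le3\mid y_1,\ldots,y_T\big)=O_P(T^{-1/2}).
\]
Under the screened version of $\Pi$, the posterior probability of exactly four factors tends to one in probability.
\end{thm}

The GLT prior of FHL, with Gaussian slabs, inverse gamma variances and $k\ge4$, satisfies these assumptions. The extra loading $\sqrt t$ sits in a pivot row and is spread over the whole matrix by the rotation. Solutions of this kind are not generic, and the proof of the overfitting theorem of FHL sets them aside as a null set. But $L_3$ is not generic either, since its 24 loadings are functions of 13 numbers, so the prior has no reason to prefer it. Dependence on the ordering is a known feature of triangular priors \citep{leu}. Under sparsity it can persist in the limit and change the number of factors.

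\section{Concluding remarks}\label{sec:conc}

For true patterns that obey the 3579 rule, and for almost all parameter values, an unconstrained spike-and-slab posterior learns the number of factors exactly when each factor has at least four loadings. Screening removes this last requirement. A GLT constraint in a fixed ordering is not needed for consistent estimation of the number of factors, and it can prevent it.

Our consistency results concern priors with exact zeros and fixed $m$, and they give no rates. Two cases remain open. We have not treated patterns that violate the 3579 rule. For the loadings, Theorem~\ref{thm:load} leaves undecided the patterns that violate the nesting rule only for sets with $|J|\ge2$. By the proof of Corollary~\ref{cor:glt}, none of these is GLT in any ordering.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{app}

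\paragraph*{Notation and derivations.}
For a set $I$ of rows, $\R^I$ is the space of vectors supported in $I$. For vectors $x,y$ we write $xy=(xy^\top+yx^\top)/2$ and $x^2=xx^\top$, and we use the same notation for symmetric tensors on any vector space. $\Sym^2V$ is the span of the products $xy$ with $x,y\in V$. It consists of the symmetric tensors with range in $V$, so $\Sym^2V\cap\Sym^2V'=\Sym^2(V\cap V')$.

A \emph{derivation} is an additive map $\partial:\R\to\R$ with $\partial(st)=s\,\partial t+t\,\partial s$. It acts element-wise on vectors and matrices and preserves zeros. We use the following standard fact \citep[Chapter~VIII, \S5]{lan}. For $\omega\in\R^n$, the set of all vectors $\partial\omega$ is the common kernel of the gradients at $\omega$ of the rational polynomials that vanish at $\omega$, and its dimension is the transcendence degree of $\Q(\omega)$. In particular, if $\beta$ is generic, then $\partial\beta$ can be any matrix that vanishes wherever $\beta$ does.

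Until the proof of Theorem~\ref{thm:glt}, $\Lambda$ is generic and $U$ is its column space. The image of the derivative of $\Lambda\mapsto\Lambda\Lambda^\top$, with $\delta$ held fixed, is
\begin{equation}\label{eq:T}
\cT=\sum_j\lambda_j\R^{S_j}=\{\partial(\Lambda\Lambda^\top):\partial\text{ a derivation}\}.
\end{equation}

\paragraph*{Proof of Proposition~\ref{prop:doob}.}
Under the joint law of parameter and data, $\Omega=\Omega(\theta)$ is the almost sure limit of the sample covariance matrix, and the data are independent of $\theta$ given $\Omega$. By martingale convergence, $\Pi(O\mid y_1,\ldots,y_T)\to\Pi(O\mid\Omega)$ almost surely, simultaneously for all open boxes $O\subset\Theta$ with rational corners. This implies weak convergence to the regular conditional distribution $\Pi(\cdot\mid\Omega)$. Almost surely, that distribution is concentrated on the parameters with covariance matrix $\Omega$ that are generic and lie in sets $\Theta_{\delta'}$ of positive mass. Since $\Pi$ has a positive density on $\Theta_\delta$, Fubini's theorem gives these statements for almost every $\theta_0\in\Theta_\delta$.

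Let $\Lambda$ be generic and let $\theta\in\Theta_{\delta'}$ be a rival. Let $\omega$ collect the off-diagonal elements of $\Omega_0$. Among the rational polynomials vanishing at $\omega$, choose some whose gradients form a basis of the span of all their gradients. Near $\Omega_0$ they define a manifold $\mathcal M$ of symmetric matrices with free diagonal. By genericity they vanish on the images of both $\Theta_\delta$ and $\Theta_{\delta'}$. The off-diagonal part of the tangent space of $\mathcal M$ is the set of all $\partial\omega$. By \eqref{eq:T}, applied to $\Lambda$ and to $\beta$, both parametrizations are therefore submersions into $\mathcal M$, near $\theta_0$ and near $\theta$ respectively.

Fix a box $O$ of positive prior mass and put $N=\{\Omega:\Pi(O\mid\Omega)=0\}$. The preimage of $N$ in $O$ has prior mass zero, hence Lebesgue measure zero. If a generic $\theta_0$ has a rival in $O$, the two submersions show that $N\cap\mathcal M$ is a null set of $\mathcal M$ near $\Omega_0$, and then that the preimage of $N$ is a null set near $\theta_0$. Countably many such neighbourhoods cover all these $\theta_0$. Hence almost no $\theta_0$ has both a rival in $O$ and $\Pi(O\mid\Omega_0)=0$. As there are countably many boxes, the claim on neighbourhoods follows. The last assertion follows by continuous mapping, since $\theta_0$ is a rival of itself. \qed

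\paragraph*{Consequences of the 3579 rule.}
Let $v_i$ be the image of $e_i$ in $\R^m/U$. For a set $I$ of rows, define
\[
U_I=U\cap\R^I,\qquad \nu(I)=\dim U_I,\qquad V_I=\spn\{v_i:i\in I\},\qquad \cS_I=\spn\{v_i^2:i\in I\}.
\]
Then $V_I\cong\R^I/U_I$ has dimension $|I|-\nu(I)$. We write $\cS$ for $\cS_{\{1,\ldots,m\}}$ and call $I$ \emph{tight} if $|I|=2\nu(I)+1$.

\begin{lem}\label{lem:tight}
Let $\delta$ obey the 3579 rule. Then $\Lambda$ has rank $r$, and $|I|\ge2\nu(I)+1$ for every non-empty $I$. If $I$ is tight, then $U_I$ is spanned by the columns $\lambda_j$ with $S_j\subseteq I$.
\end{lem}

\begin{proof}
The rank of a generic matrix is the size of a largest matching in its sparsity matrix. By the deficiency form of Hall's theorem, the matrix left after deleting the rows $I$ from $\Lambda$ has a kernel of dimension $\max_J(|J|-|S_J\setminus I|)$. For $I=\emptyset$ this is zero. So $\Lambda$ has rank $r$, and the maximum equals $\nu(I)$ for every $I$. The case $\nu(I)=0$ is trivial. Otherwise let $J$ attain the maximum and put $n=|S_J\setminus I|$. Then
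\[
|I|\ge|S_J|-n\ge2|J|+1-n=2\nu(I)+1+n.
\]
If $I$ is tight, then $n=0$, and the $\nu(I)$ columns in $J$ span $U_I$.
\end{proof}

In particular, $U$ contains no unit vector, and any two of the $v_i$ are linearly independent. If all columns have at least four non-zero elements, then any three of the $v_i$ are independent, because a dependent triple would be a tight set containing the support of a column.

Next, let $\ell$ be a subspace of $\R^m/U$, and let $R\subseteq\R^I$ consist of the vectors $(\varphi(v_i))_{i\in I}$, where $\varphi$ ranges over the linear forms vanishing on $\ell$. If $\sum_{i\in I}c_iv_i^2\in\Sym^2\ell$, contraction with $\varphi$ gives $\sum_{i\in I}c_i\varphi(v_i)v_i=0$. Therefore
\begin{equation}\label{eq:contr}
\Diag(c)\,R\subseteq U_I,\qquad \dim R=|I|-\nu(I)-\dim(\ell\cap V_I).
\end{equation}
Taking $\ell=0$, a linear relation among the $v_i^2$ with support $I\neq\emptyset$ would give $|I|\le2\nu(I)$. So the $v_i^2$ are linearly independent.

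\begin{lem}\label{lem:plane}
Let $\delta$ obey the 3579 rule and have at least four non-zero elements per column. Then no two-dimensional subspace $\ell$ that contains one of the $v_i$ satisfies $\Sym^2\ell\subseteq\cS$.
\end{lem}

\begin{proof}
Otherwise, choose such an $\ell$ and a set $I$ with $\Sym^2\ell\subseteq\cS_I$ so that $|I|$ is as small as possible. Then $\ell\subseteq V_I$. Put $I_0=\{i\in I:v_i\in\ell\}$ and $I_1=I\setminus I_0$, and let
\[
n_0=|I_0|,\qquad n_1=\dim(\ell\cap V_{I_1}).
\]
We have $n_0\ge1$ because the squares are independent, and $n_0\le2$ because any three of the $v_i$ are independent. We show that $I$ falls into three parts and then apply the pigeonhole principle to a column.

\emph{Step 1: $I$ is tight and $n_0+n_1=3$.} The space
\[
\cC=\Big\{c\in\R^{I_1}:\sum_{i\in I_1}c_iv_i^2\in\Sym^2\ell\Big\}
\]
has dimension $3-n_0$ and embeds into $\Sym^2(\ell\cap V_{I_1})$. Hence $n_1\ge1$, and $n_1=2$ if $n_0=1$. In both cases $n_0+n_1\ge3$. By minimality of $I$, some $c\in\cC$ has no zero coordinate. Applied to $I_1$ and this $c$, \eqref{eq:contr} gives $|I_1|\le2\nu(I_1)+n_1$. Counting dimensions in $V_I=V_{I_1}+\ell$ gives $\nu(I)=\nu(I_1)+n_0+n_1-2$. Together,
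\[
|I|\le2\nu(I)+4-n_0-n_1\le2\nu(I)+1.
\]
By Lemma~\ref{lem:tight}, equality holds throughout. Thus $I$ is tight, $n_0+n_1=3$, and
\begin{equation}\label{eq:equal}
\nu(I)=\nu(I_1)+1,\qquad |I_1|=2\nu(I_1)+n_1,\qquad \Diag(c)\,R=U_{I_1}.
\end{equation}

\emph{Step 2: $I_1$ splits into $n_1$ tight sets $A_s$ such that}
\begin{equation}\label{eq:split}
V_{I_1}=\bigoplus_sV_{A_s},\qquad \ell\cap V_{I_1}=\bigoplus_s\R p_s,\qquad\text{with } p_s\in V_{A_s},\quad p_s^2\in\cS_{A_s}.
\end{equation}
If $n_1=1$, take $A_1=I_1$. It is tight by \eqref{eq:equal}, and $\sum c_iv_i^2$ spans $\Sym^2(\ell\cap V_{I_1})$.

If $n_1=2$, choose $c'\in\cC$ not proportional to $c$. By \eqref{eq:contr} and \eqref{eq:equal}, the diagonal matrix with elements $c'_i/c_i$ maps $U_{I_1}$ into itself. Hence $U_{I_1}$ is the direct sum of the spaces $U_A$, where $A$ runs over the level sets of $i\mapsto c_i'/c_i$, and $V_{I_1}$ is the direct sum of the $V_A$. Summing the inequality of Lemma~\ref{lem:tight} over the level sets and using \eqref{eq:equal}, we find that there are exactly two of them, $A_1$ and $A_2$, and that both are tight. The restriction of $c$ to $A_s$ is a linear combination of $c$ and $c'$. So $\sum_{i\in A_s}c_iv_i^2$ is a non-zero element of $\Sym^2(\ell\cap V_{A_s})$. The two spaces $\ell\cap V_{A_s}$ are thus non-zero and independent, so they are lines that span $\ell$. This proves \eqref{eq:split}.

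\emph{Step 3: a smaller counterexample.} Since $I$ is tight and $\nu(I)>\nu(I_1)$, some column has $S_j\subseteq I$ and $S_j\not\subseteq I_1$. Put $x_s=\sum_{i\in A_s}\Lambda_{ij}v_i$. Because $\lambda_j\in U$, we have $\sum_sx_s=-\sum_{i\in I_0}\Lambda_{ij}v_i\in\ell$. By \eqref{eq:split}, $x_s\in\R p_s$, and so $x_s^2\in\cS_{A_s}$.

The single rows of $I_0$ and the sets $A_s$ partition $I$ into three parts. Since $|S_j|\ge4$, one of the sets $A=A_s$ contains two rows $i,i'$ of $S_j$. As $A$ is tight, $U_A$ is spanned by columns other than $\lambda_j$. The condition
\[
\Big(\sum_{l\in S_j\cap A}z_lv_l\Big)^2\in\cS_A
\]
is therefore a system of quadratic equations in $z$ with coefficients in the field generated by those other columns. It holds at $z_l=\Lambda_{lj}$, and these numbers are algebraically independent over that field. So it holds for all $z$. Hence $\Sym^2\spn(v_i,v_{i'})\subseteq\cS_A$, which contradicts the minimality of $|I|$.
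\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:number}.}
By Proposition~\ref{prop:doob}, it suffices to examine the rivals $(\beta,\Sigma)$.

(a) Let $b$ be an active column of $\beta$ and let $p$ be its image in $\R^m/U$. For $i$ in the support of $b$, choose a derivation with $\partial b=e_i$ that vanishes on the other columns of $\beta$. Applying it to $\beta\beta^\top=\Lambda\Lambda^\top+\Sigma_0-\Sigma$ shows that $be_i$ is the sum of an element of $\cT$ and a diagonal matrix. Modulo $U$ this reads $pv_i\in\cS$. Consequently $p^2=\sum_ib_i\,pv_i\in\cS$ as well. The support of $b$ has at least two rows. If $p\ne0$, then $p$ is not proportional to $v_i$ for one of them, and $\ell=\spn(p,v_i)$ contradicts Lemma~\ref{lem:plane}. Hence $b\in U$.

The diagonal matrix $\beta_\act\beta_\act^\top-\Lambda\Lambda^\top$ now has all its columns in $U$. Since $U$ contains no unit vector, this matrix is zero. So $\Sigma_\act=\Sigma_0$ and $\beta_\act$ has rank $r$. Suppose that its columns were dependent. By genericity and Hall's theorem, a minimal dependent set of $q$ columns is supported on at most $q-1$ rows. It has rank $q-1$, so its span contains a unit vector, which is impossible. Hence $r(\theta)=r$.

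(b) In \eqref{eq:triple}, choose $u_1,u_2$ small and algebraically independent over $\Q(\Lambda)$. The resulting matrix $\beta$ has $|\delta|+2$ non-zero elements. The products $x_1x_2$, $x_1x_3$ and $x_2x_3$ lie in $\Q(\beta)$, so $\Lambda$ is algebraic over $\Q(\beta)$. This field thus has transcendence degree $|\delta|+2$, and $\beta$ is generic. It gives a rival with $r+1$ factors. The set $\{r(\theta)=r+1\}$ is open and closed in $\Theta$, so its posterior probability has a positive limit.

(c) Both $\Lambda$ and $\beta_\act$ have the row deletion property. For each of them, the number of columns is then the largest rank of a block of $\Omega_0$ with disjoint row and column sets. So $r(\theta)=r$, and \eqref{eq:AR} gives $\beta_\act\beta_\act^\top=\Lambda\Lambda^\top$. \qed

\paragraph*{Contact spaces.}
In the next two lemmas $\Lambda$ has rank $r$. Define
\[
K_j=\{x\in\R^{S_j}:x\,\R^{S_j}\subseteq\cT\},\qquad \cP=\sum_j\lambda_jK_j .
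\]
Clearly $\lambda_j\in K_j$. If $x\in K_j$, then $x^2\in\cT$ vanishes modulo $U$, so $K_j\subseteq U$. The dimension of $K_j$ is determined by the ranks of matrices with elements in $\Q[\Lambda]$. It is therefore the same for all generic $\Lambda$ with sparsity matrix $\delta$.

\begin{lem}\label{lem:contact}
\begin{itemize}
\item[(a)] Let $M=\sum_j\lambda_j\xi_j$ with $\xi_j\in\R^{S_j}$. Then $\partial M\in\cT$ for all derivations if and only if $\xi_j\in K_j$ for all $j$. In particular, $\cP$ is determined by $\cT$.
\item[(b)] If $x\in K_j$, then $x^2\in\cP$.
\item[(c)] If $\lambda_he_i\in\cT$, then there is $u\in U$ with $u-e_i\in\R^{S_h}$ and $\lambda_hu\in\cP$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Modulo $\cT$ we have $\partial M\equiv\sum_j(\partial\lambda_j)\xi_j$, and the vectors $\partial\lambda_j\in\R^{S_j}$ can be chosen freely.

(b) Both $x^2$ and $\partial(x^2)=2x\,\partial x$ lie in $x\,\R^{S_j}\subseteq\cT$. Apply (a).

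(c) Write $\lambda_he_i=\sum_j\lambda_j\xi_j$ and put $u=e_i-\xi_h$. Then $M=\lambda_hu$ equals $\sum_{j\ne h}\lambda_j\xi_j$. Given $\partial$, let $\partial'$ agree with $\partial$ on $\lambda_h$ and vanish on the other columns. Modulo $\cT$, the first expression for $M$ gives $\partial M\equiv(\partial\lambda_h)u\equiv\partial'M$, and the second gives $\partial'M\equiv0$. So $M\in\cP\subseteq\Sym^2U$ by (a), which forces $u\in U$.
\end{proof}

\begin{lem}\label{lem:rot}
Let $\delta$ obey the nesting rule.
\begin{itemize}
\item[(a)] If $K_j=\R\lambda_j$ for all $j$, then every generic rotation of $\Lambda$ is a signed permutation of $\Lambda$. Moreover, $\dim\cT=|\delta|$ and $\delta$ is rotation identified.
\item[(b)] Otherwise, some generic rotation of $\Lambda$ has sparsity matrix $\delta$ and is not a signed permutation of $\Lambda$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:T}, $\Q(\Lambda\Lambda^\top)$ has transcendence degree $\dim\cT$. This has the following consequence.
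\begin{itemize}
\item[($*$)] If $\dim\cT=|\delta|$, if $\beta$ has at most $|\delta|$ non-zero elements, and if the elements of $\Lambda\Lambda^\top$ lie in $\Q(\beta)$, then $\beta$ is generic and has exactly $|\delta|$ non-zero elements.
\end{itemize}
Also, the nesting rule makes the supports $S_j$ distinct. So a signed permutation of $\Lambda$ with sparsity matrix $\delta$ only changes signs.

(a) A generic rotation $\beta$ has the same space $\cT$ by \eqref{eq:T}, and hence the same space $\cP$. Each of its columns $b$ thus satisfies $b^2\in\cP=\spn\{\lambda_1^2,\ldots,\lambda_r^2\}$. As the $\lambda_j$ are independent, $b$ is a multiple of one of them. So the rotation is a signed permutation. If $\sum_j\lambda_j\xi_j=0$ with $\xi_j\in\R^{S_j}$, then $\xi_j\in\R\lambda_j$ by Lemma~\ref{lem:contact}(a), and so all $\xi_j$ vanish. Hence $\dim\cT=|\delta|$, and rotation identification follows from ($*$).

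(b) Suppose first that $n=|\delta|-\dim\cT>0$. On matrices with sparsity matrix $\delta$, the map $\beta\mapsto\beta\beta^\top$ has constant rank near $\Lambda$. Its fibre through $\Lambda$ is locally a manifold on which some $n$ loadings serve as coordinates. Choose them close to those of $\Lambda$ and algebraically independent over $\Q(\Lambda)$. Then $\Q(\beta)$ has transcendence degree $\dim\cT+n=|\delta|$, and $\beta$ is as required. From now on assume $\dim\cT=|\delta|$, so that the sum in \eqref{eq:T} is direct.

For a set $J$ of columns and $j\in J$, put
\[
U^J=\spn\{\lambda_l:l\in J\},\qquad K_j^J=K_j\cap U^J,\qquad \cP^J=\sum_{j\in J}\lambda_jK_j^J .
\]
Start with all columns. As long as possible, remove from the current set $J$ a column $h$ with $K_h^J=\R\lambda_h$. For such an $h$, expand $\sum_{j\in J}\lambda_j\xi_j$, with $\xi_j\in K_j^J$, in the basis of products of columns. The coefficient of $\lambda_h\lambda_j$ is the $\lambda_h$-coordinate of $\xi_j$. Hence
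\begin{equation}\label{eq:peel}
\cP^J\cap\Sym^2U^{J\setminus\{h\}}=\cP^{J\setminus\{h\}}.
\end{equation}
By Lemma~\ref{lem:contact}(b) and induction, every set $J$ in the sequence satisfies
\begin{equation}\label{eq:closed}
x^2\in\cP^J\qquad\text{for all } j\in J \text{ and } x\in K_j^J.
\end{equation}

\emph{Case 1: the process stops at a non-empty set $J$.} Then $\dim K_j^J\ge2$ for all $j\in J$. By \eqref{eq:closed}, $F(x)=\sum_{j\in J}x_j^2$ maps $\bigoplus_{j\in J}K_j^J$ to $\cP^J$. The two spaces have the same dimension, and the derivative of $F$ at $\lambda=(\lambda_j)_{j\in J}$ is invertible. The map is proper, since the trace of $F(x)$ is $\sum_j\|x_j\|^2$.

Let $Y$ be the union of the images of the subspaces $\{x_j=0\}$. It is a closed semialgebraic set of codimension at least two, so $\cP^J\setminus Y$ is connected. Sign changes of the $x_j$ act freely on $F^{-1}(\cP^J\setminus Y)$. Thus $F$ induces a proper smooth map from the quotient manifold to $\cP^J\setminus Y$, and the number of preimages has the same parity at all regular values. The value $-F(\lambda)$ has no preimage. If the sign changes of $\lambda$ were the only solutions of $F(x)=F(\lambda)$, then $F(\lambda)$ would be a regular value outside $Y$ with exactly one preimage in the quotient. So there is another solution $x$. Replace the columns of $\Lambda$ in $J$ by $x$. By ($*$), the resulting matrix is generic with sparsity matrix $\delta$, and it is as required.

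\emph{Case 2: all columns are removed.} We show that this contradicts the nesting rule. Let $J$ be the last set in the sequence for which some $K_j^J$ is not a line, and let $h$ be the column removed from it. For $j\in J\setminus\{h\}$ we have $K_j^J\cap U^{J\setminus\{h\}}=\R\lambda_j$. So either $K_j^J=\R\lambda_j$, or
\[
K_j^J=\spn(\lambda_j,\lambda_h+z_j),\qquad z_j=\sum_{l\in J\setminus\{h\}}z_{jl}\lambda_l,\quad z_{jj}=0.
\]
Let $Z\neq\emptyset$ be the set of columns of the second kind. Then $\cP^J$ is spanned by the $\lambda_l^2$ with $l\in J$ and the $\lambda_l(\lambda_h+z_l)$ with $l\in Z$. For $j\in Z$, compare coefficients in $(\lambda_h+z_j)^2\in\cP^J$. This gives $z_{jl}=0$ for $l\notin Z$, and
\[
z_{jl}z_{jn}=z_{jl}z_{ln}+z_{jn}z_{nl}\qquad(l,n\in Z,\ l\ne n).
\]
Taking $n=j$ yields $z_{jl}z_{lj}=0$. The identity also shows that $z_{jl}\neq0$ and $z_{ln}\ne0$ imply $z_{jn}\ne0$. So the relation $z_{jl}\neq0$ is a strict partial order on $Z$, and $Z_0=\{j\in Z:z_j=0\}$ is non-empty. For $j\in Z_0$ we have $\lambda_h\in K_j$. Hence $S_h\subseteq S_j$, and $\lambda_he_i\in\cT$ for every row $i$ in $C=S_{Z_0}\setminus S_h$.

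Fix $i\in C$ and take $u$ from Lemma~\ref{lem:contact}(c). We alter $u$ by elements of $K_h\subseteq\R^{S_h}$ until $u\in U^J$ and $\lambda_hu\in\cP^J$. Suppose that this has been achieved for an earlier set $J'$ in the sequence, from which $h'\ne h$ is removed next. Write $\lambda_hu=\sum_{j\in J'}\lambda_j\xi_j$ with $\xi_j\in K_j^{J'}$. The coefficient of $\lambda_{h'}\lambda_h$ shows that $u$ and $\xi_h$ have the same $\lambda_{h'}$-coordinate. By \eqref{eq:peel}, $u-\xi_h$ has the required properties for $J'\setminus\{h'\}$.

Now write $u=\sum_{l\in J}\gamma_l\lambda_l$ and compare coefficients in $\lambda_hu\in\cP^J$. We find $\gamma_l=0$ for $l\notin Z\cup\{h\}$, and $\gamma_lz_{ln}+\gamma_nz_{nl}=0$ for distinct $l,n\in Z$. Since $z_{ln}z_{nl}=0$, it follows that $\gamma_lz_{ln}=0$. Thus $u$ is a combination of $\lambda_h$ and the columns in $Z_0$, and it equals $e_i$ outside $S_h$. As $i\in C$ was arbitrary, the columns in $Z_0$, restricted to $C$, span $\R^C$. So $|C|\le|Z_0|$, contrary to the nesting rule.
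\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:load}.}
By the proof of Theorem~\ref{thm:number}(a) or (c), the active part of every rival is a generic rotation of $\Lambda$.

(a) If all $K_j$ are lines, then by Lemma~\ref{lem:rot}(a) $\delta$ is rotation identified and the active part of every rival is a signed permutation of $\Lambda$. Otherwise, by Lemma~\ref{lem:rot}(b), $\delta$ is not rotation identified and some rival in $\Theta_\delta$ is not a signed permutation of $\Lambda$. Proposition~\ref{prop:doob} gives the claim.

(b) If $S_j=S_h$, then $\lambda_j\lambda_h$ lies in two summands of \eqref{eq:T}, so $\dim\cT<|\delta|$. The first paragraph of the proof of Lemma~\ref{lem:rot}(b), which does not use the nesting rule, gives a rival that is not a signed permutation of $\Lambda$. If $S_j=S_h\cup\{i\}$ with $i\notin S_h$, use \eqref{eq:givens} with $\tan\alpha$ small and transcendental over $\Q(\Lambda)$. Row $i$ of the rotated matrix $\beta$ shows that $\tan\alpha\in\Q(\beta)$, so $\Lambda$ is algebraic over $\Q(\beta)$. Hence the $|\delta|+1$ non-zero elements of $\beta$ are algebraically independent. Its sparsity matrix obeys the 3579 rule, so $(\beta,\Sigma_0)$ is a rival under either prior, and $\beta$ is not a signed permutation of $\Lambda$. \qed

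\paragraph*{Proof of Corollary~\ref{cor:sparse}.}
By Lemma~\ref{lem:rot}, all $K_j$ are lines and $\dim\cT=|\delta|$. By \eqref{eq:AR}, the elements of $\Lambda\Lambda^\top$ lie in $\Q(\beta)$. So $\beta$ is generic by ($*$). The proof of Theorem~\ref{thm:number}(a) and Lemma~\ref{lem:rot}(a) show that $\beta_\act$ is a signed permutation of $\Lambda$. It contains all $|\delta|$ non-zero elements of $\beta$. \qed

\paragraph*{Proof of Corollary~\ref{cor:glt}.}
Necessity follows from Theorems~\ref{thm:number}(b) and~\ref{thm:load}(b). For sufficiency, order the rows so that $\delta$ is a GLT structure, and order the columns by their pivots. The pivot rows of $\Lambda$ form a non-singular lower triangular matrix. If a rotation $\Lambda P$ vanishes wherever $\delta$ does, then $P$ is lower triangular and orthogonal, hence diagonal. So $\delta$ is rotation identified.

Let $J$ and $h$ be as in the nesting rule. Each column in $J$ is non-zero in the pivot row of $h$, so its own pivot comes earlier and lies outside $S_h$. These pivots are $|J|$ distinct rows of $S_J\setminus S_h$. If there were no further row, the column of $J$ with the last pivot would differ from column $h$ in that pivot only. Hence (ii) implies the nesting rule, and Theorem~\ref{thm:load}(a) applies. \qed

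\paragraph*{Proof of Theorem~\ref{thm:glt}.}
Put $\Delta=ad-bc$, so that $ct=b\Delta$. From $t>0$ we get $\Delta\ne0$ and $abcd>0$, and hence $ac+bd\ne0$. Each of the matrices
\[
\begin{pmatrix}a&-b\Delta&bg\\ b&a\Delta&-ag\\0&g(a^2+b^2)&\Delta\end{pmatrix},
\qquad
\begin{pmatrix}a&0&0&d\sqrt t\\ b&\Delta&-ag\Delta&-c\sqrt t\\ 0&ag&\Delta^2+c^2t&0\\ \sqrt t&-c\sqrt t&acg\sqrt t&-\Delta\end{pmatrix}
\]
has orthogonal columns. After normalization, they are the Gram--Schmidt bases of the first three rows of $\Lambda$ and of the first four rows of $(\Lambda,\sqrt t\,e_1)$, up to signs. Multiplying $\Lambda$ and $(\Lambda,\sqrt t\,e_1)$ by them gives exactly the patterns in \eqref{eq:pat}. Thus $\theta_4=(L_4,\Sigma_0-te_1e_1^\top)$ satisfies $\Omega(\theta_4)=\Omega_0$. It lies in a parameter space of dimension $23+10$, on which the prior density is continuous and positive. So, for some $C_1>0$ and all small $\varepsilon$,
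\begin{equation}\label{eq:lower}
\Pi(\|\Omega-\Omega_0\|\le\varepsilon)\ge C_1\varepsilon^{33}.
\end{equation}

Now let $r(\theta)\le3$ and $\|\Omega(\theta)-\Omega_0\|\le\varepsilon$. Every $\Lambda$ in \eqref{eq:ex} has the row deletion property: each factor has two rows that load on it alone, and row~2 can replace any one of them. By \eqref{eq:AR}, $\beta_\act\beta_\act^\top$ is within $O(\varepsilon)$ of $\Lambda\Lambda^\top$. Its leading $3\times3$ block is then positive definite, so the GLT matrix $\beta_\act$ has pivots $1,2,3$. Since the Cholesky factorization is smooth, $\beta_\act$ is within $O(\varepsilon)$ of a signed permutation of $L_3$. In particular, it has at least 24 non-zero loadings. The other loadings of $\beta$ are bounded, and given $\beta$, each of the ten idiosyncratic variances is confined to an interval of length $O(\varepsilon)$. As the prior densities are bounded and finite in number,
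\begin{equation}\label{eq:upper}
\Pi\big(r(\theta)\le3,\ \|\Omega-\Omega_0\|\le\varepsilon\big)\le C_2\varepsilon^{34}.
\end{equation}

Let $\hat\Omega=\Omega_0+O_P(T^{-1/2})$ be the sample covariance matrix. Divided by its value at $\hat\Omega$, the likelihood equals $\exp\{-\frac T2\sum_i(\mu_i-1-\log\mu_i)\}$, where the $\mu_i$ are the eigenvalues of $\Omega^{-1}\hat\Omega$. For $\hat\Omega$ near $\Omega_0$, this is at most $\exp\{-C_3T\min(1,\|\Omega-\hat\Omega\|^2)\}$ for all $\Omega$, and at least $\exp\{-C_4T\|\Omega-\hat\Omega\|^2\}$ for $\Omega$ near $\Omega_0$. By \eqref{eq:upper}, its prior integral over $\{r(\theta)\le3\}$ is $O_P(T^{-34/2})$. By \eqref{eq:lower} with $\varepsilon=T^{-1/2}$, the reciprocal of its integral over $\Theta$ is $O_P(T^{33/2})$. This proves the first claim.

The screened prior satisfies the same assumptions, because $L_4$ obeys the 3579 rule. With $m=10$, that rule allows at most four factors, and the second claim follows. \qed

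\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1956)]{and}
Anderson, T.~W. and H.~Rubin (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} 5, 111--150.

\bibitem[Canale and Fr\"uhwirth-Schnatter(2026)]{can}
Canale, A. and S.~Fr\"uhwirth-Schnatter (2026). The generalized lower triangular process prior. arXiv:2610.09762.

\bibitem[Chiantini and Ottaviani(2012)]{chi}
Chiantini, L. and G.~Ottaviani (2012). On generic identifiability of 3-tensors of small rank. \emph{SIAM Journal on Matrix Analysis and Applications} 33, 1018--1037.

\bibitem[Doob(1949)]{doo}
Doob, J.~L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, 23--27. Paris: CNRS.

\bibitem[Eisenbud and Popescu(2000)]{eis}
Eisenbud, D. and S.~Popescu (2000). The projective geometry of the Gale transform. \emph{Journal of Algebra} 230, 127--173.

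\bibitem[Fr\"uhwirth-Schnatter et~al.(2023)]{fhl23}
Fr\"uhwirth-Schnatter, S., D.~Hosszejni, and H.~F. Lopes (2023). When it counts -- Econometric identification of the basic factor model based on GLT structures. \emph{Econometrics} 11(4), 26. We refer to the January 2023 version, arXiv:2301.06354.

\bibitem[Fr\"uhwirth-Schnatter et~al.(2025)]{fhl25}
Fr\"uhwirth-Schnatter, S., D.~Hosszejni, and H.~F. Lopes (2025). Sparse Bayesian factor analysis when the number of factors is unknown. \emph{Bayesian Analysis} 20. arXiv:2301.06459.

\bibitem[Gortler et~al.(2010)]{gor}
Gortler, S.~J., A.~D. Healy, and D.~P. Thurston (2010). Characterizing generic global rigidity. \emph{American Journal of Mathematics} 132, 897--939.

\bibitem[Hosszejni and Fr\"uhwirth-Schnatter(2022)]{hos}
Hosszejni, D. and S.~Fr\"uhwirth-Schnatter (2022). Cover it up! Bipartite graphs uncover identifiability in sparse factor analysis. arXiv:2211.00671.

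\bibitem[Kaufmann and Schumacher(2019)]{kau}
Kaufmann, S. and C.~Schumacher (2019). Bayesian estimation of sparse dynamic factor models with order-independent and ex-post mode identification. \emph{Journal of Econometrics} 210, 116--134.

\bibitem[Knowles and Ghahramani(2011)]{kno}
Knowles, D. and Z.~Ghahramani (2011). Nonparametric Bayesian sparse factor models with application to gene expression modeling. \emph{Annals of Applied Statistics} 5, 1534--1552.

\bibitem[Lang(2002)]{lan}
Lang, S. (2002). \emph{Algebra} (revised 3rd ed.). New York: Springer.

\bibitem[Leung and Drton(2016)]{leu}
Leung, D. and M.~Drton (2016). Order-invariant prior specification in Bayesian factor analysis. \emph{Statistics and Probability Letters} 111, 60--66.

\bibitem[Miller(2023)]{mil}
Miller, J.~W. (2023). Consistency of mixture models with a prior on the number of components. \emph{Dependence Modeling} 11.

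\bibitem[Ng et~al.(2023)]{ng}
Ng, I., Y.~Zheng, X.~Dong, and K.~Zhang (2023). On the identifiability of sparse ICA without assuming non-Gaussianity. \emph{Advances in Neural Information Processing Systems} 36. arXiv:2408.10353.

\bibitem[Ohn and Kim(2022)]{ohn22}
Ohn, I. and Y.~Kim (2022). Posterior consistency of factor dimensionality in high-dimensional sparse factor models. \emph{Bayesian Analysis} 17, 491--514.

\bibitem[Ohn et~al.(2023)]{ohn23}
Ohn, I., L.~Lin, and Y.~Kim (2023). A Bayesian sparse factor model with adaptive posterior concentration. arXiv:2305.18488.

\bibitem[Reiers{\o}l(1950)]{rei}
Reiers{\o}l, O. (1950). On the identifiability of parameters in Thurstone's multiple factor analysis. \emph{Psychometrika} 15, 121--149.

\bibitem[Sato(1992)]{sat}
Sato, M. (1992). A study of an identification problem and substitute use of principal component analysis in factor analysis. \emph{Hiroshima Mathematical Journal} 22, 479--524.

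\bibitem[Sturma et~al.(2025)]{stu}
Sturma, N., M.~Kranzlm\"uller, I.~Portakal, and M.~Drton (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

\bibitem[Thurstone(1947)]{thu}
Thurstone, L.~L. (1947). \emph{Multiple Factor Analysis}. Chicago: University of Chicago Press.

\bibitem[Tumura and Sato(1980)]{tum}
Tumura, Y. and M.~Sato (1980). On the identification in factor analysis. \emph{TRU Mathematics} 16, 121--131.

\bibitem[West(2003)]{wes}
West, M. (2003). Bayesian factor regression models in the ``large $p$, small $n$'' paradigm. In \emph{Bayesian Statistics 7}. Oxford: Oxford University Press.

\end{thebibliography}

\end{document}
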